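# When Does Randomization Hide a Classifier?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender whose classifiers are each easy to reverse engineer may answer every input with a randomly chosen one. We ask which mixing weights make this help against an efficient attacker who can resubmit inputs. Assuming one-way functions, we determine the attacker's worst-case error exactly, for any fixed number of classifiers, any weights, and any joint distribution of their outputs. It is the Bayes error plus the weight of a minimum vertex cover in an explicit bipartite graph. The second term vanishes unless two sets of classifiers have the same total weight. Uniform weights are the only ones that attain the best tradeoff: $n\ge3$ easily learned classifiers, each with error $1/(2n-2)$, can hold every efficient attacker to chance. Finally, exact coincidences become unnecessary once the effective number of classifiers is superlogarithmic, and this threshold is sharp.

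**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**Keywords:** Adversarial classification, reverse engineering, list decoding

## 1. INTRODUCTION

A deployed classifier supplies its adversary with training data. Vorobeychik and Li [18] observed that the algorithm which learned a classifier can therefore also copy it, and they studied randomization as a remedy. For two classifiers that disagree with probability $\Delta$, mixed with weights $p$ and $1-p$, the best copy has error $\Delta\min\{p,1-p\}$. They concluded that the defender should typically mix uniformly or not at all.

Their deterministic result needs a learner that works on clean labels. Their attack on mixtures needs one that finds a near-best fit to noisy labels, which is believed impossible even for linear classifiers [17]. This suggests a question: *if each classifier can be reverse engineered when deployed alone, for which weights can the mixture be?*

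Work since then does not settle this. Repeated queries defeat particular randomized defenses [4] and recover mixtures of sparse linear classifiers [11]. Lower bounds are known for learners without queries, when labels come from many linear classifiers [9] or from one with bounded noise [8, 15]. Optimal weights have been studied against attackers who already know the classifiers [5]. We give matching upper and lower bounds over all learnable classes, and our lower bounds allow arbitrary adaptive queries.

The answer depends on the arithmetic of the weights. By resubmitting an input, the attacker measures the total weight of the classifiers that flag it. For most weights, this identifies those classifiers. But if three equally weighted classifiers flag an input two thirds of the time, the attacker obtains no sure label for any of them. We show that such sure labels account for everything an efficient attacker can be guaranteed to learn.

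## 2. REVERSE ENGINEERING THROUGH REPEATED QUERIES

### 2.1 The Model

Inputs have length polynomial in a parameter $\lambda$. An algorithm is *efficient* if its running time is polynomial in $\lambda$ and, where relevant, in $1/\epsilon$ and $1/\delta$. Hypotheses are output as circuits. We write $\mathrm{negl}$ for a quantity $\lambda^{-\omega(1)}$, and take one-way functions to be secure against polynomial-size circuits.

**Definition 2.1.** *A class $\mathcal H$ is* learnable *if an efficient algorithm, given examples $(x,h(x))$ with $x\sim P$, returns with probability $1-\delta$ a hypothesis of error at most $\epsilon$, for every $P$ and every $h\in\mathcal H$.*

This is the property used in Theorem 2.1 of [18]. It is weaker than the one used in their Theorem 2.2, so our lower bounds do not contradict that result.

A *scheme* consists of an input distribution $P$, classifiers $h_i\in\mathcal H_i$ for $i=1,\dots,n$, and a probability vector $\vec p$. The *pattern* of an input is $\mathbf h(x)=(h_1(x),\dots,h_n(x))$, and its *level* is $q(x)=\vec p\cdot\mathbf h(x)$. The *profile* $\nu$ is the distribution of the pattern under $P$. We write $\nu_v$ for the probability of level $v$. Until Section 6, $n$, $\vec p$ and $\nu$ are fixed and rational.

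The attacker knows $\vec p$, $\nu$ and the classes. It can draw inputs from $P$ and submit any input, receiving $h_i(x)$ for a fresh $i\sim\vec p$. It then outputs a classifier, which is tested on a new input from $P$.

Predicting $a\in\{0,1\}$ at level $v$ incurs a rational loss $\ell_v(a)\in[0,1]$. Unless we say otherwise, this is the probability of disagreeing with the defender: $\ell_v(0)=v$ and $\ell_v(1)=1-v$. The Bayes loss is
$$\Sigma_A^*=\sum_v\nu_v\min_a\ell_v(a).$$
For two classifiers it equals $\Delta\min\{p,1-p\}$.

### 2.2 The Exact Error

For each level $v$ with $\nu_v>0$, let $C_v$ be the smallest subcube of $\{0,1\}^n$ containing the level-$v$ patterns in the support of $\nu$. Its fixed coordinates are the sure labels that the level reveals.

**Definition 2.2.** *The* conflict graph *has on one side the levels with $\ell_v(1)<\ell_v(0)$, and on the other those with $\ell_v(0)<\ell_v(1)$. Levels on opposite sides are adjacent if their subcubes intersect. Level $v$ has weight $w_v=\nu_v|\ell_v(0)-\ell_v(1)|$. Set*
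$$\Sigma_A^{\mathrm{eff}}=\Sigma_A^*+\min\Big\{\sum_{v\in K}w_v:\ K\text{ is a vertex cover}\Big\}.$$

**Theorem 2.1.** *Fix $\vec p$, $\nu$ and any loss $\ell$.*

*(a) For all learnable $\mathcal H_1,\dots,\mathcal H_n$, an efficient attacker achieves loss at most $\Sigma_A^{\mathrm{eff}}+\epsilon$, with probability $1-\delta$, against every scheme with profile $\nu$.*

*(b) If one-way functions exist, there are a learnable class $\mathcal H$ and schemes indexed by a key, all with profile exactly $\nu$ and classifiers in $\mathcal H$, against which every efficient attacker has expected loss at least $\Sigma_A^{\mathrm{eff}}-\mathrm{negl}$ for a uniformly random key.*

We prove (a) here. The ingredients of (b) appear in Section 3, and the appendix contains all proofs that are not given in the text.

**Lemma 2.2.** *With probability $1-\delta$, an efficient attacker finds $\hat{\mathbf h}=(\hat h_1,\dots,\hat h_n)$ such that $\Pr_{x\sim P}[\hat{\mathbf h}(x)\notin C_{q(x)}]\le\epsilon$.*

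*Proof.* Let $g$ be the least distance between distinct levels, or $1$ if there is only one level. Let $m_0$ examples suffice for each learner to reach error $\epsilon/n$ with failure probability $\delta/(3n)$. Draw $m=O((n/\epsilon)(m_0+\log(n/\delta)))$ inputs and submit each $O(g^{-2}\log(m/\delta))$ times. By Hoeffding's inequality, this identifies all their levels with probability $1-\delta/3$.

Let $X_i$ be the set of inputs for which $C_{q(x)}$ fixes coordinate $i$. The fixed value is $h_i(x)$, so the attacker has correctly labeled examples from $P(\cdot\mid X_i)$. If there are at least $m_0$, it runs the $i$th learner to obtain $\hat h_i$. Otherwise it sets $\hat h_i=0$.

When $P(X_i)\ge\epsilon/n$, there are enough examples with probability $1-\delta/(3n)$. Thus, with probability $1-\delta$, every $i$ satisfies $\Pr[x\in X_i,\ \hat h_i(x)\ne h_i(x)]\le\epsilon/n$. Sum over $i$. □

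*Proof of Theorem 2.1(a).* Let $K$ be a minimum cover. Predict 1 exactly when $\hat{\mathbf h}(x)\in C_v$ for some level $v\notin K$ at which 1 is the strictly better prediction.

Suppose that $\hat{\mathbf h}(x)\in C_{q(x)}$ and $q(x)\notin K$. If 1 is strictly better at $q(x)$, we predict 1. If 0 is strictly better, we predict 0, since otherwise an edge would be uncovered. The loss therefore exceeds $\Sigma_A^*$ by at most $\sum_{v\in K}w_v+\epsilon$. □

Say that $\vec p$ has *distinct subset sums* if $b\mapsto\vec p\cdot b$ is injective on $\{0,1\}^n$. This holds outside finitely many hyperplanes, and it makes every $C_v$ a single point.

**Corollary 2.3.** *If $\vec p$ has distinct subset sums, an efficient attacker learns every $h_i$ to arbitrary accuracy, and $\Sigma_A^{\mathrm{eff}}=\Sigma_A^*$.*

## 3. HIDING THE LEVEL

For the lower bound, we make the level a pseudorandom function of the input. We then use the choice among patterns of equal level to encode the key. The labels of a single classifier expose part of this choice, while the mixture exposes none of it.

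Making a cryptographic class learnable by leaking its secret is an old idea [2], as is using a code for the leak [6, 1]. Here the leak is very weak: a label may only exclude one symbol from a large alphabet. This is the channel studied by Elias [10] and Watson [19]. In addition, the input distribution is arbitrary, so decoding must succeed from *any* sufficiently large polynomial set of the exponentially many positions.

**Lemma 3.1.** *Fix $M\ge2$. There are a polynomially bounded $t=t(\lambda)$, an efficiently computable function $\tau_{A,\kappa}(u)\in\mathbb Z_M$, and an efficient deterministic decoder with the following property. Here $\kappa,u\in\{0,1\}^\lambda$, and $A$ is a string of polynomial length.*

*For large $\lambda$, most $A$ are* good*: for every $\kappa$ and every set $U$ of $t$ strings on which $\tau_{A,\kappa}$ omits some symbol, the decoder on input $(A,U)$ returns a list containing $\kappa$.*

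One-way functions yield a pseudorandom function $F_\kappa:\{0,1\}^\lambda\to\mathbb Z_M$ [12, 14]. That is, no polynomial-size oracle circuit distinguishes it from a random function with non-negligible advantage.

Our inputs are tuples $x=(A',e,z,z',u)$ with $e,z,z'\in\mathbb Z_M$. Given a table $B:\mathbb Z_M^3\to\{0,1\}$, let $h_{A,\kappa,B}(x)=0$ if $A'\ne A$. Otherwise let
$$h_{A,\kappa,B}(x)=B(e,j,\sigma),\qquad j=z+F_\kappa(u),\quad \sigma=z'+\tau_{A,\kappa}(u).$$
Call $B$ *admissible* if for each $e$ there is a $\sigma$ for which $B(e,\cdot,\sigma)$ is constant. Let $P_A$ be uniform on the inputs with $A'=A$. For every key, $(e,j,\sigma)$ is uniform on $\mathbb Z_M^3$ under $P_A$.

**Lemma 3.2.** *Fix $M$ and assume that one-way functions exist.*

*(i) One learnable class contains all $h_{A,\kappa,B}$ with $A$ good and $B$ admissible. Its learner outputs members of the class.*

*(ii) Consider the scheme with distribution $P_A$ and classifiers $h_i=h_{A,\kappa,B_i}$, for a random $\kappa$. Suppose that $\sum_ip_iB_i(e,j,\sigma)$ is always within $\mathrm{negl}$ of a number $v(e,j)\in[0,1]$. Then the output $h$ of any efficient attacker satisfies*
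$$\mathbb E\,\ell_{v(e,j)}(h(x))\ \ge\ \mathbb E_e\min_a\mathbb E_j\,\ell_{v(e,j)}(a)-\mathrm{negl}.$$
*Here $n$, $\vec p$ and the tables may vary with $\lambda$.*

Thus the attacker can make no use of anything but the public field $e$. To prove Theorem 2.1(b), we let $e$ name an edge of the conflict graph and let $j$ choose one of its endpoints.

## 4. OPTIMAL RANDOMIZED DEFENSE

Let $\bar h$ be the ground truth, $\epsilon_i$ the error of $h_i$, and $\Sigma_D=\sum_ip_i\epsilon_i$ the defender's error. Predicting $\bar h$ incurs loss $\Sigma_D$, so $\Sigma_A^*\le\Sigma_D$. Against an unbounded attacker, the defender therefore pays in full for every error it induces. Against an efficient attacker it can do better, by a factor that depends on $p_{\max}=\max_ip_i$.

**Theorem 4.1.** *Every scheme satisfies $\Sigma_A^{\mathrm{eff}}\le1/2$ and*
$$\Sigma_A^{\mathrm{eff}}\le\max\{1,\ 1/p_{\max}-1\}\,\Sigma_A^*.$$
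*Conversely, let $n\ge3$ and assume that one-way functions exist. There is a keyed family of $n$ classifiers from a learnable class, each with error $1/(2n-2)$, such that:*

- *under uniform weights, every efficient attacker has expected error at least $1/2-\mathrm{negl}$;*
- *under any other fixed weights, an efficient attacker achieves error at most $1/(2n-2)+\epsilon$.*

The first part shows that there is no computational protection when some weight is at least $1/2$. In particular, the two-classifier formula of [18] remains valid under our weaker notion of learnability.

For larger $n$, the situation changes. With noise-tolerant learners, an attacker can always achieve error about $2\max_i\epsilon_i$ [18]. With learners for clean labels, the correct factor is $n-1$.

We now return to the baseline objective of [18], in which $\beta\in[0,1]$ measures the importance of resisting reverse engineering. We let the classifiers vary as well as the weights, so that the result describes the best tradeoff available to any scheme.

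**Theorem 4.2.** *Let $n\ge3$. Over all weights, profiles and ground truths,*
$$\max\big\{\beta\Sigma_A^{\mathrm{eff}}-(1-\beta)\Sigma_D\big\}=\max\Big\{0,\ \frac{\beta n-1}{2(n-1)}\Big\}.$$
*If $\beta>1/n$, every optimal scheme has uniform weights. If $\beta<1/n$, every optimal scheme answers deterministically on the support of $P$.*

The choice between uniform randomization and none thus reappears for every $n$, now for a computational reason.

## 5. TARGETED ATTACKS

A targeted attacker wants an input that no classifier flags. Vorobeychik and Li [18] remark that the difficulty of finding one is unclear. We consider the task of recognizing such inputs among fresh candidates. Assume that all weights are positive, so that these are the inputs of level 0, and charge loss 1 for misjudging whether $q(x)=0$.

**Theorem 5.1.** *If $\vec p$ has distinct subset sums, inputs that evade all classifiers can be efficiently recognized with arbitrarily small error. Otherwise, assuming one-way functions, there are schemes over a learnable class in which half the inputs evade all classifiers, and every efficient recognizer has expected error at least $1/2-\mathrm{negl}$.*

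*Proof.* The first claim follows from Corollary 2.3. For the second, take two distinct sets of equal weight and remove their intersection. This leaves disjoint nonempty sets $S,S'$ of the same weight $v>0$.

Let $\nu$ give mass $1/2$ to the zero pattern and $1/4$ to each of $\mathbf 1_S$ and $\mathbf 1_{S'}$. Then $C_v$ contains the zero pattern. The conflict graph is a single edge whose endpoints both have weight $1/2$. Apply Theorem 2.1(b). □

With two classifiers, the fair coin is therefore the only one that can conceal their common blind spots.

## 6. LARGE ENSEMBLES

The attack in Lemma 2.2 repeats each query about $g^{-2}$ times, where $g$ is the gap between levels. Subset sums crowd together as $n$ grows, so near coincidences may replace exact ones. Let $n$ and $\vec p$ now depend on $\lambda$, and call $s=1/\sum_ip_i^2$ the *effective number* of classifiers.

**Theorem 6.1.** *(a) Assume that one-way functions exist, and fix $\gamma\in(0,1/2)$. For any weights with $s=\omega(\log\lambda)$, there are schemes over a learnable class with $\Sigma_D\le\gamma$ against which every efficient attacker has expected error at least $1/2-\gamma$, for large $\lambda$.*

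*(b) For every $n=O(\log\lambda)$, there are weights with $s\ge2n/3$ under which any $n$ members of a learnable class can all be efficiently learned from their mixture.*

## 7. CONCLUSION

A small ensemble gains computational protection only through coincidences among its weights, and it gains the most when they are all equal. An ensemble of superlogarithmic effective size always has enough near coincidences.

Our attacks apply to every learnable class, provided the defender draws a fresh classifier for each query. The matching defenses use artificial classes whose learners have large polynomial running times. They show that no general attack does better, but they do not establish the security of any classifier in current use.

## APPENDIX

## A. PROOF OF LEMMA 3.1

We use two known results.

- *Hypercontractivity* [16, Chapter 9]. If $\phi$ is a polynomial of degree at most $D$ in independent uniform signs, then $\|\phi\|_r\le(r-1)^{D/2}\|\phi\|_2$ for $r\ge2$.
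- *Polynomial reconstruction* [13]. Given $m$ distinct points of $\mathbb F^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $\lambda$ passing through more than $\sqrt{\lambda m}$ of them. This takes deterministic time $\mathrm{poly}(m,\lambda,|\mathbb F|)$.

Step 1 uses polynomial minorants in the spirit of [7]. Step 3 is a version of the level-$D$ inequality [16].

**Step 1: test polynomials.** Cut $\mathbb R$ at $1,\dots,M-1$ into intervals $J_0,\dots,J_{M-1}$, so that $J_\sigma\supseteq(\sigma,\sigma+1)$. For any polynomial $\rho$,
$$\psi_\sigma(\xi)=(\xi-\sigma)(\sigma+1-\xi)\rho(\xi)^2$$
is nonpositive outside $J_\sigma$.

The standard Gaussian measure weighted by $1+\xi^2$ has finite exponential moments, so polynomials are dense in its $L^2$ space. Choose $\rho$ close to the indicator of $(\sigma,\sigma+1)$ in that space. Then $\psi_\sigma$ has positive Gaussian mean, and we rescale it to have mean 2.

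Let $S_k$ be a sum of $k$ independent uniform signs divided by $\sqrt k$. Its moments converge to the Gaussian moments. Hence there are integers $D,\Lambda\ge2$, depending only on $M$, such that for all $\sigma$ and all large $k$,
$$\deg\psi_\sigma\le D,\qquad \mathbb E\psi_\sigma(S_k)\ge1,\qquad \mathbb E\psi_\sigma(S_k)^2\le\Lambda^2. \tag{1}$$

**Step 2: the code.** Put
$$L=(2\lambda)^D,\qquad \theta=1/(\Lambda D),\qquad R=64DL^2/\theta^2.$$
Let $k$ be the least prime above $2\lambda R^3$, and put
$$\Omega=\mathbb F_k^2,\qquad W=(k^2+1)^D,\qquad t=W^2.$$
All these sizes are polynomial in $\lambda$.

The string $A$ describes a function $\{0,1\}^\lambda\to\{\pm1\}^\Omega$ from a $W$-wise independent family with uniform values. Polynomials of degree less than $W$ over the field of order $2^{k^2}$ give such a family.

Read $\kappa$ as the coefficient vector of a polynomial over $\mathbb F_k$ of degree less than $\lambda$. Let $\Gamma\subset\Omega$ be its graph, which has $k$ points. Define $\tau_{A,\kappa}(u)$ as the index of the interval containing
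$$k^{-1/2}\sum_{\omega\in\Gamma}A(u)_\omega.$$

**Step 3: every set has small Fourier mass.** For $|U|=t$ and $I\subseteq\Omega$ with $1\le|I|\le D$, let
$$\mu_U(I)=\frac1t\sum_{u\in U}\prod_{\omega\in I}A(u)_\omega.$$
The vector $\mu_U$ has at most $W$ coordinates. We claim that, for most $A$,
$$\|\mu_U\|_2\le4L\quad\text{for every }U\text{ of size }t. \tag{2}$$

Take a $1/2$-net of the unit sphere with at most $5^W$ points. Identify a net point $\phi$ with the polynomial $\phi(y)=\sum_I\phi_I\prod_{\omega\in I}y_\omega$. On uniform signs, $\|\phi\|_2=1$ and $|\phi(y)|\le\sqrt W$. Hypercontractivity with $r=2\lambda$, followed by Markov's inequality, gives $\Pr[|\phi(y)|>L]\le2^{-2\lambda}$.

By $W$-wise independence, the probability that some net point has $|\phi(A(u))|>L$ at $W$ distinct strings $u$ is at most
$$5^W\,2^{\lambda W}\,2^{-2\lambda W}=o(1).$$
Outside this event, every net point and every $U$ satisfy $\langle\phi,\mu_U\rangle\le L+W^{3/2}/t\le2L$. The norm of a vector is at most twice its largest inner product with a net point, which proves (2).

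**Step 4: decoding.** Suppose that (2) holds. The decoder computes
$$\iota(\omega)=\sum_{I\ni\omega}\mu_U(I)^2,\qquad Y=\{\omega\in\Omega:\iota(\omega)\ge\theta^2/(4k)\},$$
and runs polynomial reconstruction on $Y$. By (2), $\sum_\omega\iota(\omega)\le16DL^2$, so $|Y|\le Rk$.

Suppose that $\tau_{A,\kappa}$ omits $\sigma$ on $U$. By symmetry, we can expand
$$\psi_\sigma\Big(k^{-1/2}\sum_{\omega\in\Gamma}y_\omega\Big)=\sum_{I\subseteq\Gamma,\ |I|\le D}\alpha_{|I|}\prod_{\omega\in I}y_\omega.$$
From (1) and Parseval's identity, $\alpha_0\ge1$ and $|\alpha_d|\le\Lambda\binom kd^{-1/2}$. The left side is nonpositive at $y=A(u)$ for all $u\in U$. Averaging over $U$ gives
$$1\le\Lambda\sum_{d=1}^D\binom kd^{-1/2}\sum_{I\subseteq\Gamma,\ |I|=d}|\mu_U(I)|.$$

Count each $I$ once for each of its $d$ elements and apply Cauchy–Schwarz. The inner sum is then at most
$$\frac1d\binom{k-1}{d-1}^{1/2}\sum_{\omega\in\Gamma}\sqrt{\iota(\omega)}.$$
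Since $\binom{k-1}{d-1}/\binom kd=d/k$, we obtain $\sum_{\omega\in\Gamma}\sqrt{\iota(\omega)}\ge\theta\sqrt k$.

Points outside $Y$ contribute at most $\theta\sqrt k/2$ to this sum. A second application of Cauchy–Schwarz gives
$$\theta^2k/4\le|\Gamma\cap Y|\cdot16DL^2.$$
Therefore
$$|\Gamma\cap Y|\ge k/R>\sqrt{\lambda Rk}\ge\sqrt{\lambda|Y|},$$
and the list contains $\kappa$. □

## B. PROOF OF LEMMA 3.2

**(i)** For a good $A$ and a function $c:\mathbb Z_M\to\{0,1\}$, define the *default* classifier to output $c(e)$ when $A'=A$, and 0 otherwise. Let $\mathcal H$ consist of the classifiers in the statement, together with all defaults altered on at most $M^3t$ inputs with $A'=A$.

Then $\log|\mathcal H|$ is polynomial in $\lambda$. By Occam's razor [3], a member consistent with $O(\epsilon^{-1}\log(|\mathcal H|/\delta))$ examples has error at most $\epsilon$ with probability $1-\delta$. It suffices to find a consistent member efficiently.

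If no example is positive, output the zero classifier. Otherwise read $A$ from a positive example. For each of the $2^M$ functions $c$, collect the distinct examples that disagree with its default. All of them have $A'=A$.

- If there are at most $M^3t$, output the default altered on those examples.
- Otherwise, some $t$ of them share $(e,z,z')$. Run the decoder on their $t$ distinct strings $u$. Try every returned key with every admissible table, and output any consistent classifier found.

There are only constantly many tables, so this procedure is efficient. If the target is an altered default, the first case succeeds for its $c$.

If the target is $h_{A,\kappa,B}$, choose $c(e)$ and $\sigma(e)$ with $B(e,\cdot,\sigma(e))\equiv c(e)$. Any example that disagrees with this default has $\tau_{A,\kappa}(u)\ne\sigma(e)-z'$. If the second case applies to this $c$, the $t$ strings therefore omit a common symbol, and the decoder returns $\kappa$.

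**(ii)** Change the oracle so that it answers 1 with probability $v(e,j)$ on inputs with $A'=A$. Over polynomially many queries, this changes the attacker's view by negligible statistical distance.

The new oracle can be simulated from $F_\kappa$ alone. Build a distinguisher that simulates the attack, draws a fresh $x\sim P_A$, and accepts with probability $\ell_{v(e,j)}(h(x))$. It has $A$ and the constantly many probabilities hardwired, the latter to $\lambda$ bits. Replacing $F_\kappa$ by a random function changes its acceptance probability negligibly.

With a random function, the fresh string $u$ has not been queried before, except with negligible probability. In that case $j$ is uniform and independent of $(x,h)$. Conditional on $x$ and $h$, the expected loss is then at least $\min_a\mathbb E_j\ell_{v(e,j)}(a)$. Average over $e$. □

## C. PROOF OF THEOREM 2.1(b)

Apply max-flow min-cut to the conflict graph with vertex capacities $w_v$. This gives rational edge values $f_{vv'}\ge0$ whose sum at each vertex $v$ is at most $w_v$, and whose total is the minimum weight of a vertex cover.

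Put $d_v=|\ell_v(0)-\ell_v(1)|$, and divide the probability mass of the levels into groups. For each edge with $f_{vv'}>0$, form a group containing mass $f_{vv'}/d_v$ of level $v$ and mass $f_{vv'}/d_{v'}$ of level $v'$. These groups use at most $w_v/d_v=\nu_v$ of level $v$. Any remaining mass of a level forms a group by itself.

On an edge group, either constant prediction exceeds the Bayes loss by exactly $f_{vv'}$. On the other groups, the better constant has no excess. Hence the best prediction based only on the group has loss $\Sigma_A^{\mathrm{eff}}$.

All probabilities are rational. For a suitable $M$, we can therefore use independent uniform $e,j,\sigma\in\mathbb Z_M$ as follows:

- $e$ selects a group according to its mass;
- $j$ selects a level $v(e,j)$ according to the proportions within that group;
- $\sigma$ selects one pattern $b^v(\sigma)$ for every level $v$, independently, from $\nu$ conditioned on that level.

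Set $B_i(e,j,\sigma)=b_i^{v(e,j)}(\sigma)$. For every key, the resulting scheme has profile $\nu$, and
$$\sum_ip_iB_i(e,j,\sigma)=v(e,j).$$

It remains to check admissibility. Fix $e$ and $i$. The subcubes of the levels in this group share a point $c$. By the definition of $C_v$, each of these levels has a pattern in the support of $\nu$ whose $i$th coordinate is $c_i$. The patterns are selected independently, so some $\sigma$ selects such a pattern for each of these levels at once. Then $B_i(e,\cdot,\sigma)\equiv c_i$.

Both parts of Lemma 3.2 now apply, with any good $A$. □

## D. PROOF OF THEOREM 4.1

Either side of the conflict graph is a vertex cover. These two covers give the losses of the two constant predictions, which sum to 1. Hence $\Sigma_A^{\mathrm{eff}}\le1/2$.

Write $m_v=\min\{v,1-v\}$, and choose $i$ with $p_i=p_{\max}$. If $m_v<p_{\max}$, then $C_v$ fixes coordinate $i$ to 1 when $v>1/2$, and to 0 when $v<1/2$. No edge joins two such levels, so the vertices with $m_v\ge p_{\max}$ form a cover.

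If $p_{\max}\ge1/2$, this cover is empty. Otherwise each of its vertices has
$$w_v=\nu_v(1-2m_v)\le\nu_vm_v(1/p_{\max}-2).$$
Since $\Sigma_A^*=\sum_v\nu_vm_v$, the stated bound follows.

For the converse, let $\nu$ give mass $1/(2n-2)$ to each of the $n$ patterns with exactly one zero. Give the remaining mass, $(n-2)/(2n-2)$, to the all-zero pattern. Let $\bar h$ be the disjunction of the classifiers. Then every $\epsilon_i$ equals $1/(2n-2)$.

Under uniform weights, the levels are $0$ and $1-1/n$, and the subcube of the latter is the whole cube. They form an edge whose endpoints both have weight $(n-2)/(2n-2)$. Therefore
$$\Sigma_A^{\mathrm{eff}}=\frac1{2n-2}+\frac{n-2}{2n-2}=\frac12.$$
Take the classifiers supplied by Theorem 2.1(b).

Now mix the same classifiers with nonuniform weights. If $p_{\max}\ge1/2$, we have seen that there are no edges. Otherwise, the only level below $1/2$ is 0, and its subcube is the zero pattern alone.

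Every other level consists of patterns whose single zero lies in a set of equally weighted coordinates. This set is not all of $\{1,\dots,n\}$, so the subcube fixes some coordinate to 1. Again there are no edges. Thus $\Sigma_A^{\mathrm{eff}}=\Sigma_A^*\le\Sigma_D=1/(2n-2)$, and Theorem 2.1(a) applies. □

## E. PROOF OF THEOREM 4.2

Since $p_{\max}\ge1/n$, Theorem 4.1 gives $\Sigma_A^{\mathrm{eff}}\le(n-1)\Sigma_D$.

If $\beta\le1/n$, the objective is at most $(\beta n-1)\Sigma_D\le0$, and a single perfect classifier attains 0. When $\beta<1/n$, equality requires $\Sigma_D=0$, so the defender answers with $\bar h$ almost surely.

If $\beta>1/n$, the objective is at most
$$\Big(\beta-\frac{1-\beta}{n-1}\Big)\Sigma_A^{\mathrm{eff}}\le\frac{\beta n-1}{2(n-1)},$$
and the example in Theorem 4.1 attains this value. For $\beta<1$, equality requires $\Sigma_A^{\mathrm{eff}}=1/2=(n-1)\Sigma_D$. The bound in Theorem 4.1 then forces $1/p_{\max}-1\ge n-1$, so the weights are uniform.

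At the endpoint $\beta=1$ the objective ignores accuracy, so the uniqueness claim must be read with ties broken in favor of smaller $\Sigma_D$. The least $\Sigma_D$ compatible with $\Sigma_A^{\mathrm{eff}}=1/2$ is $1/(2n-2)$, and the same argument applies. □

## F. PROOF OF THEOREM 6.1

**(a)** Put $\eta=\gamma/4$ and fix an even $M$ with $(1-\eta)^M\le\eta$. Draw sets $S_\sigma\subseteq\{1,\dots,n\}$ for $\sigma\in\mathbb Z_M$, placing each index in each set independently with probability $\eta$. Let $T$ be their union, and write $p(S)=\sum_{i\in S}p_i$.

Divide $[0,1]$ into $Q=\lceil\exp(\eta^2s/M)\rceil$ equal intervals. Since $s=\omega(\log\lambda)$, their length is negligible. The numbers $p(S_\sigma)$ are independent and identically distributed. By convexity, they all fall in one interval with probability at least
$$Q^{1-M}\ge2^{-M}\exp(-\eta^2s).$$
By Hoeffding's inequality, each of the events $p(S_0)>2\eta$ and $p(T)<1-2\eta$ has probability at most $\exp(-2\eta^2s)$. For large $\lambda$, we can therefore fix sets whose weights lie in one interval and for which neither event occurs.

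Let $B_i(e,j,\sigma)=1$ exactly when $j$ is odd and $i\in T\setminus S_\sigma$. Each $B_i$ is admissible: it vanishes identically if $i\notin T$, and otherwise it vanishes for any $\sigma$ with $i\in S_\sigma$.

The level is 0 for even $j$. For odd $j$, it is within $1/Q$ of $v=p(T\setminus S_0)\ge1-4\eta$. Taking the parity of $j$ as the ground truth gives $\Sigma_D\le2\eta+1/Q\le\gamma$. By Lemma 3.2, the class is learnable, and every efficient attacker has expected error at least
$$v/2-\mathrm{negl}\ge1/2-\gamma.$$

**(b)** Take $p_i=(2^n+2^{i-1})/Z$, where $Z=(n+1)2^n-1$. Distinct subsets have distinct integer numerators, so levels differ by at least $1/Z$. Also $\sum_ip_i^2\le p_{\max}\le3/(2n)$.

When $n=O(\log\lambda)$, both $Z$ and the number of patterns are polynomial in $\lambda$. The attack of Lemma 2.2, with every pattern treated as possible, is then efficient and learns every $h_i$. □
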